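# How much of the latent volatility survives unknown tick-invariant contamination?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Itô process $X$ with bounded, nondegenerate coefficients is observed $n$ times through an unknown Markov kernel. The kernel commutes with shifts by the tick size $\alpha$, makes errors of order $\alpha$, and has a nondecreasing mean function $f$. The volatility of $X$ is then not identified. We show that the smallest volatility among the equivalent latent prices is nevertheless within $O_P(\alpha^2)$ of it, and that the gap has a universal non-Gaussian limit law as $\alpha\to0$. For every strictly increasing $f$, a harmonic mean of crossing counts estimates this least volatility consistently, provided the range of the price exceeds one tick. If $f$ is smooth with positive slope, the spot volatility is $1/2$-Hölder in $L^{16}$, and $\alpha\to0$ with $n\alpha^2\ge n^\epsilon$, then the minimax rate for the latent volatility is $\alpha^2+\alpha^{1/2}n^{-1/4}$. If also $n\alpha^6\to\infty$, the optimal asymptotic variance is $2\alpha^4/45$.

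## 1. Introduction

High-frequency prices are commonly treated as a semimartingale observed with error. For additive error, integrated volatility can be estimated by the two scales realized volatility (TSRV) of Zhang *et al.* [14]. Pre-averaging (Jacod *et al.* [5]) attains the optimal rate $n^{-1/4}$ found by Gloter and Jacod [4]. A second literature lets prices lie on a grid of small mesh $\alpha$; see Delattre and Jacod [2], Rosenbaum [12], Robert and Rosenbaum [11], Li and Mykland [8] and, for rounding together with random error, Li *et al.* [9]. When $\alpha\gg n^{-1/2}$, the accuracy reached in [11] and [12] is of order $\alpha$.

Li and Mykland [7] asked what remains when the form of the error is left open. In their model, the latent price is

$$dX_t=\mu_t\,dt+\sigma_t\,dB_t,\qquad 0\le t\le1, \tag{1}$$

and, given the latent processes, the observations $Y_1,\dots,Y_n$ are independent with laws $Q(X_{i/n},dy)$. Put $f(x)=\int y\,Q(x,dy)$. They proved that, for smooth $f$, the TSRV estimates $\langle f(X),f(X)\rangle_1$ instead of

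$$V=\langle X,X\rangle_1=\int_0^1\sigma_t^2\,dt .$$

They also showed that the two quantities can be arbitrarily far apart when a small random error is followed by rounding. Since $f(X)$ is as good an Itô process as $X$, they left open which one should be called the volatility.

We show that the tick grid nearly settles this question. Suppose that the contamination acts in the same way in every tick:

$$Q(x+\alpha,A+\alpha)=Q(x,A). \tag{2}$$

The leading example is

$$Y_i=(X_{i/n}+\alpha\eta_i)^{(\alpha)}, \tag{3}$$

where $s^{(\alpha)}$ is the multiple of $\alpha$ nearest to $s$ and the $\eta_i$ are i.i.d. with an unknown law. This is the case study of [7], with the random error added on the scale on which the grid is uniform.

Even in (3), infinitely many latent prices explain the same data. Our proposal is to take the least volatile one. Section 2 shows that its volatility $V^*$ differs from $V$ by $O_P(\alpha^2)$, whatever the leverage, if the coefficients are bounded and $\sigma$ is bounded away from zero. Section 3 estimates $V^*$ for strictly increasing $f$, with no smoothness. Section 4 shows that, under smoothness conditions on $f$ and $\sigma$ and for $\alpha\to0$ with $n\alpha^2\ge n^\epsilon$, the minimax rate for $V$ is

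$$\alpha^2+\alpha^{1/2}n^{-1/4}. \tag{4}$$

This is of smaller order than $\alpha$ throughout that range. For $\alpha\ll n^{-1/6}$, it is the rate for known Gaussian additive error of size $\alpha$. For $\alpha\gg n^{-1/6}$, ignorance of $Q$ dominates, and we find its exact cost.

The closest earlier works are the following. Delattre *et al.* [3] use the uniform distribution of a constant-volatility price modulo the tick to learn an unknown order flow response, and from it the price. They do not study volatility estimation. Bolthausen [1] obtained the fluctuations of Brownian local time on the circle, and hence the Brownian case of the limit theorem for $\zeta$ used below. The harmonic mean formula is the classical rule for conductances in series. The estimator of Section 4 uses pre-averaging [5], the autocovariance correction of Zhou [15] and Richardson extrapolation.

## 2. Which volatility?

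### 2.1. Setup

The process (1) is defined on a filtered space $(\Omega,\mathcal F,(\mathcal F_t),P)$, and the $Y_i$ are conditionally independent given $\mathcal F_1$. The tick $\alpha\in(0,1]$ is known. We always assume:

**(X)** $|\mu_t|\le C$ and $C^{-1}\le\sigma_t\le C$.

**(Q)** Condition (2) holds, $f$ is nondecreasing, and $\int e^{|y-x|/(C\alpha)}Q(x,dy)\le2$ for all $x$.

We allow $\alpha$, $X$ and $Q$ to depend on $n$, with constants that do not. Our $O_P$ statements are therefore uniform over the models that satisfy the assumptions. For limit laws we also need:

**(L)** The filtered space and $B$ are fixed, and $\mu$ and $\sigma$ converge in $L^1(dt\otimes dP)$ as $n\to\infty$.

This holds when $X$ does not depend on $n$. We suppose that $n\alpha^2\ge n^\epsilon$ for large $n$, where $\epsilon\in(0,1)$ is fixed, and we write

$$\tau=\alpha^{-2},\qquad \delta=(n\alpha^2)^{-1/4}.$$

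The proofs use *tick units*: prices are divided by $\alpha$ and time by $\alpha^2$, without a change of notation. The tick is then 1, the horizon is $\tau$, and the observation times are $t_i=i\delta^4$. The drift is at most $C\tau^{-1/2}$. Integrated volatilities are divided by $\alpha^2$, so that $V\asymp\tau$.

"Periodic" means 1-periodic. The functions $e_1,e_2,\dots$ are $\sqrt2\cos2\pi x,\ \sqrt2\sin 2\pi x,\ \sqrt2\cos4\pi x,\dots$, with frequencies $\nu_l=2\pi\lceil l/2\rceil$. We write $O_q(r)$ for a variable whose $L^q(P)$ norm is at most a constant times $r$.

### 2.2. The least volatile candidate

Let $h$ be a $C^2$ function with $h'>0$ and $h(x+\alpha)=h(x)+\alpha$. The price $h(X)$ and the kernel $Q(h^{-1}(x),\cdot)$ generate the same observations as $X$ and $Q$. They also satisfy (X) and (Q), with other constants.

**Definition 1.** *The least volatility is the pathwise infimum, over all such $h$,*

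$$V^*=\inf_h\ \langle h(X),h(X)\rangle_1=\inf_h\int_0^1h'(X_t)^2\sigma_t^2\,dt .$$

It is the same for all the candidates $h(X)$. Let $L^a$ be the local time of $X$ at level $a$ at the end of the period, in its version that is continuous in $a$ (Revuz and Yor [10], Chapter VI). Put $\Lambda(a)=\sum_{j\in\mathbb Z}L^{a+j\alpha}$. With $G_l$ i.i.d. standard normal, define

$$W=\sum_{l\ge1}\frac{4G_l^2}{\nu_l^2},\qquad EW=\frac13,\qquad \operatorname{Var}W=\frac2{45}.$$

This is four times the limit of the statistic of Watson [13], so $P(W>x)=2\sum_{j\ge1}(-1)^{j-1}e^{-\pi^2j^2x/2}$.

**Theorem 1.** *Assume (X).*

*(a) We have $V^*=\alpha^2\big/\int_0^\alpha\Lambda(a)^{-1}da\le V$ and $E(V-V^*)^2\le C'\alpha^4$, where $C'$ depends only on $C$.*

*(b) If $\alpha\to0$ and (L) holds, then $(V-V^*)/\alpha^2\to W$ in law.*

The limit involves neither $\sigma$ nor $Q$. The interval $[V^*,V^*+0.75\alpha^2]$ contains $V$ with limiting probability about 0.95.

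In contrast, suppose that $f_\alpha(x)=f(\alpha x)/\alpha$ is a fixed smooth function. By Lemma 1 below, the target of the TSRV is $V\int_0^1f_\alpha'(x)^2dx+o_P(1)$. The factor multiplying $V$ exceeds one unless $f(x)-x$ is constant.

### 2.3. Proof of Theorem 1

In tick units, $\int_0^1\Lambda=V$. Put $\zeta=(\Lambda-V)/\sqrt V$, so that $\int_0^1\zeta=0$.

**Lemma 1.** *We have $E\|\zeta\|_\infty^4\le C'$, and the laws of $\zeta$ are tight in $C[0,1]$. If $\phi$ is bounded and periodic with mean zero, then for $0\le s<t\le\tau$,*

$$\int_s^t\phi(X)\,d\langle X,X\rangle=O_2\big(\|\phi\|_\infty(1+\sqrt{t-s})\big). \tag{5}$$

**Proof.** For (5), apply Itô's formula to a periodic function with second derivative $\phi$.

Let $\{x\}$ be the fractional part of $x$, and put $\chi(x)=\{x\}-\frac12$. The Itô–Tanaka formula for $F(x)=\{x-a\}^2-\{x-a\}$ gives

$$\Lambda(a)-V=2\int_0^\tau\chi(X-a)\,dX-F(X_\tau)+F(X_0).$$

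Hence $\zeta(a)=O_4(1)$ and $\Lambda(a)=O_4(\tau)$.

The function $D=\chi(\cdot-a)-\chi(\cdot-a')$ satisfies $|D|\le1$ and $\int_0^1|D|\le2|a-a'|$. Therefore $\int|D(X)|\,d\langle X,X\rangle=\int_0^1|D|\Lambda=O_4(\tau|a-a'|)$. The Burkholder–Davis–Gundy inequality and the bound on the drift now give $\zeta(a)-\zeta(a')=O_4(|a-a'|^{1/2})$ on $[0,1]$. Kolmogorov's criterion completes the proof. $\square$

**Proof of Theorem 1.** Since $\int_0^1h'=1$, the Cauchy–Schwarz inequality gives

$$\langle h(X),h(X)\rangle_\tau=\int_0^1h'^2\Lambda\ \ge\ \Big(\int_0^1\Lambda^{-1}\Big)^{-1}.$$

The bound is approached by letting $h'$ approximate a multiple of $1/(\Lambda+c)$, with $c\downarrow0$. This proves the formula for $V^*$.

Put $y=\zeta/\sqrt V$. When $\|y\|_\infty\le1/2$, the identity $\int_0^1 y=0$ yields

$$V-V^*=V^*\int_0^1\frac{y^2}{1+y}\le2\|\zeta\|_\infty^2 .$$

Otherwise $V-V^*\le V\le4\|\zeta\|_\infty^2$. This proves (a). It also shows that, as $\tau\to\infty$,

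$$V-V^*=\int_0^1\zeta^2+o_P(1). \tag{6}$$

By Itô's formula, and returning to the original units on the right,

$$\int_0^1e_l\zeta=\frac{2}{\nu_l^2\sqrt V}\int_0^1e_l'(X_t/\alpha)\,dX_t+O(\alpha).$$

Let $\phi$ be as in (5), and let $H^n$ converge in $L^1(dt\otimes dP)$. Then $\int_0^t\phi(X_s/\alpha)H^n_s\sigma_s^2\,ds\to0$ in probability. This follows from (5) for a bounded step process, and in general by approximation. We use it with $H^n=\mu/\sigma^2$, $1/\sigma$ and $1$.

It follows that the drift is negligible, and that the martingales $M^l=\int e_l'(X/\alpha)\sigma\,dB$ satisfy

$$\langle M^l,B\rangle_t\to0,\qquad \langle M^l,M^{l'}\rangle_t\to1_{\{l=l'\}}\,\nu_l^2\,\lim\int_0^t\sigma_s^2\,ds .$$

Their brackets with martingales orthogonal to $B$ vanish. Under these conditions, continuous martingales converge stably to conditionally Gaussian ones with the limiting brackets (Jacod and Shiryaev [6], Theorem IX.7.3). The coefficients $\int e_l\zeta$ thus converge jointly to independent $N(0,4/\nu_l^2)$ variables. By tightness, $\int\zeta^2\to W$ in law, and (6) gives (b). $\square$

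## 3. Estimation without smoothness

### 3.1. A harmonic mean of crossing counts

Let $k=\lceil\alpha\sqrt n\,\rceil$ and $\bar n=\lfloor n/k\rfloor$, and form the block means

$$\bar Y_j=\frac1k\sum_{i=(j-1)k+1}^{jk}Y_i,\qquad j=1,\dots,\bar n .$$

Choose an integer $m$. Let $\vartheta$ be uniform on $[0,1]$ and independent of everything else, and put $z_i=(i+\vartheta)\alpha/m$.

A crossing of $[a,b]$ is a passage from $(-\infty,a]$ to $[b,\infty)$, or the reverse. Let $N_i$ be the total number of crossings by $(\bar Y_j)$ of $[z_{i-1},z_i]$ and all its translates by multiples of $\alpha$. Define

$$\hat V=\alpha^2\Big/\sum_{i=1}^m\frac1{N_i},$$

with $\hat V=0$ if some $N_i$ vanishes.

If $[z_{i-1},z_i]$ were known to correspond to a latent interval of length $d_i$, one would estimate $V$ by $\sum N_id_i^2$. We know only that $\sum d_i=\alpha$, and $\hat V$ is the minimum under this constraint.

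Put $g(z)=\inf\{x:f(x)\ge z\}$, $\rho=\delta\log n$, and

$$\kappa_m^2=\frac m{\alpha^4}\int_0^\alpha\big(g(z+\alpha/m)-g(z)\big)^3dz\ \le1 .$$

**Theorem 2.** *Assume (X), (Q), $n\alpha^2\ge n^\epsilon$ and $m\rho\to0$.*

*(a) Let $\alpha$, $X$ and $Q$ be fixed, with $f$ strictly increasing, and let $m\to\infty$. Then $\hat V\to V^*$ in probability on the event $\{\min\Lambda>0\}$.*

*(b) If $\alpha\to0$, then $\hat V-V=O_P(\alpha^2+\alpha\kappa_m+m\rho)$.*

*(c) If $\alpha\to0$, $\kappa_m=o(\alpha)$ and $m\rho=o(\alpha^2)$, then $\hat V=V^*+o_P(\alpha^2)$.*

Local time is positive in the interior of the range, so the event in (a) occurs whenever the range of $X$ exceeds one tick. In model (3) with Gaussian error, the limit in (a) is the same for every positive error variance. The explosion found in Theorem 2 of [7] does not occur.

The term $\alpha\kappa_m$ measures how close $f$ is to having flat pieces. Pure rounding has $\kappa_m=1$. If $f(y)-f(x)\ge(y-x)/C$ for $x<y$, then $\kappa_m\le C/m$, even when $f$ is discontinuous. In that case (c) applies once $n$ exceeds a large power of $1/\alpha$. Section 4 finds the sharp sample size for smooth $f$.

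### 3.2. Proof of Theorem 2

By Girsanov's theorem, we may take $\mu=0$ here and in the proof of Theorem 3. The density and its reciprocal are bounded in $L^2$, so $O_P$ and $o_P$ statements are preserved. The conditional law of the observations is unchanged.

We work in tick units. For an interval $J$, let $N(J)$ be the number of crossings by $X$ of $J$ and its integer translates. Set $1/N(J)=0$ if $J$ has empty interior.

**Lemma 2.** *Let the deterministic intervals $I_1,\dots,I_m$ tile an interval of length one, and put $\kappa^2=\sum|I_i|^3$. Let $J_i$ be deterministic intervals with $\sum|J_i\triangle I_i|\le\beta\to0$, and put $\mathcal C=(\sum1/N(J_i))^{-1}$.*

*(a) If $X$ and $\tau$ are fixed and $\kappa\to0$, then $\mathcal C\to V^*$ in probability on $\{\min\Lambda>0\}$.*

*(b) If $\tau\to\infty$, then $\mathcal C-V=O_P(1+\kappa\sqrt\tau+\beta\tau)$.*

*(c) If $\tau\to\infty$ and $\kappa\sqrt\tau+\beta\tau\to0$, then $\mathcal C=V^*+o_P(1)$.*

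**Proof.** First consider one interval $[a,b]$. Let $X'=(X\vee a)\wedge b$. Let $A_t$ be the endpoint last visited by $X'$, with $A_t=X_0$ before the first visit. Between the jumps of $A$,

$$d(X'-A)^2=1_{(a,b)}(X)\big(2(X-A)\,dX+d\langle X,X\rangle\big).$$

At each completed crossing, $(X'-A)^2$ drops from $(b-a)^2$ to zero. Its drop at the first visit and its terminal value are each at most $(b-a)^2$. They vanish unless $X_0$, respectively $X_\tau$, lies in $(a,b)$.

Let $b_i=|J_i|$. We may assume that $\sum b_i\le2$, and we omit the $J_i$ with $b_i=0$. Let $\chi_i(x)\le2$ count the translates of the interior of $J_i$ that contain $x$. Summing over translates gives

$$b_i^2N(J_i)=\int_{J_i}\Lambda+M_i+r_i, \tag{7}$$

where $|r_i|\le4b_i^2$ and $M_i=\int_0^\tau H_i\,dX$ with $|H_i|\le2b_i\chi_i(X)$. Since $\Lambda(a)=O_4(\tau)$, we have $M_i=O_4(\tau^{1/2}b_i^{3/2})$. Also, $\sum b_i^2\le\kappa+3\beta$ by the Cauchy–Schwarz inequality.

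For (a), we have $\sum E(M_i/b_i)^4\le C'\sum b_i^2\to0$. Hence $b_iN(J_i)$ differs from the average of $\Lambda$ over $J_i$ by $o_P(1)$, uniformly in $i$. It follows that $\sum1/N(J_i)\to\int_0^1\Lambda^{-1}$ on the stated event.

For (b) and (c), we first bound $\sum M_i$. The periodic function $\sum b_i\chi_i$ is at most 4. In $L^1$ over a period, it is within $3\beta$ of the function equal to $|I_i|$ on $I_i$. Thus

$$E\Big(\sum M_i\Big)^2\le C'\tau\int_0^1\Big(\sum b_i\chi_i\Big)^2\le C''\tau(\kappa^2+\beta).$$

Let $\bar\zeta_i$ be the average of $\zeta$ over $J_i$. By (7),

$$y_i:=\frac{b_iN(J_i)}V-1=\frac{\bar\zeta_i}{\sqrt V}+v_i,\qquad v_i=\frac{M_i+r_i}{b_iV},\qquad E\sum v_i^2\le \frac{C'}\tau .$$

In particular, $\max|y_i|=O_P(\tau^{-1/2})$. Because $\int_0^1\zeta=0$, we have $\sum b_i\bar\zeta_i=O_P(\beta)$. Expanding $V/\mathcal C=\sum b_i/(1+y_i)$ to second order and inverting, we obtain

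$$\mathcal C=V-V\sum b_iy_i^2+O_P\big(\beta\tau+(\kappa+\sqrt\beta)\sqrt\tau+\tau^{-1/2}\big).$$

Since $V\sum b_iy_i^2=O_P(1)$, this proves (b). In case (c), $\max b_i\to0$, so tightness of $\zeta$ gives $V\sum b_iy_i^2=\int_0^1\zeta^2+o_P(1)$. Now use (6). $\square$

**Proof of Theorem 2.** A block lasts $k\delta^4\asymp\delta^2$. By Bernstein's inequality and the exponential inequality for martingales, the following both hold outside an event of probability at most $C'ne^{-c\log^2n}$:

- every $\bar Y_j$ is within $\rho/2$ of the block mean of $f(X_{t_i})$;
- $X$ oscillates by at most $\rho$ over any period of two blocks.

Let $j(t)$ be the block containing $t$, with the leftover time assigned to the last block. Then

$$f(X_t-\rho)-\rho/2\ \le\ \bar Y_{j(t)}\ \le\ f(X_t+\rho)+\rho/2 .$$

Put $g^\pm(z)=g(z\pm\rho)\pm2\rho$. If $X_t\ge g^+(z)$, then $\bar Y_{j(t)}>z$. If $X_t\le g^-(z)$, then $\bar Y_{j(t)}<z$. Consequently,

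$$\frac1{N(J_i^-)}\le\frac1{N_i}\le\frac1{N(J_i^+)},\qquad J_i^\pm=[g^\mp(z_{i-1}),\,g^\pm(z_i)] .$$

Given $\vartheta$, apply Lemma 2 to both families, with $I_i=[g(z_{i-1}),g(z_i)]$ and $\beta=2\sum_{i=1}^m(g^+-g^-)(z_i)$. Since $g(z+1)=g(z)+1$, averaging over $\vartheta$ gives $E\beta=12m\rho$ and $E\kappa^2=\kappa_m^2$. In case (a), $g$ is continuous, so $\kappa_m\to0$. All three assertions follow. $\square$

## 4. The optimal rate and constant

### 4.1. What can be done: When $f$ is smooth

We now add the following assumption, in which $f_\alpha(x)=f(\alpha x)/\alpha$.

**(S)** $f_\alpha'\ge C^{-1}$, $\ |f_\alpha^{(r)}|\le C_r$ for all $r\ge1$, and $E|\sigma_t-\sigma_s|^{16}\le C|t-s|^8$.

In model (3), $f_\alpha'$ is the density of $\frac12-\eta_1$ modulo one. The condition on $f$ says that this density is smooth and positive.

We estimate $g=f^{-1}$ by requiring that the position within the tick should not predict the transformed returns. The construction is in tick units. Let $p=\lceil4+2/\epsilon\rceil$. For a smooth function $u$ and $1\le j<\bar n$, let $U_j(u)$ be the average, over $jk\le i\le(j+1)k-p^2$, of

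$$\tilde Y_i=\sum_{s=1}^p(-1)^{s-1}\binom ps\sum_{r=0}^{p-1}\frac{u^{(r)}(\bar Y_j)}{r!}\prod_{q=1}^r(Y_{i+sq}-\bar Y_j). \tag{8}$$

This is an almost unbiased proxy for $u(f(X_{t_i}))$. The products replace the powers in a Taylor expansion, and the sum over $s$ extrapolates their spacing to zero.

Put $D_j=U_{j+1}-U_j$. With sums over $2\le j\le\bar n-2$ and a weight function $w$, define

$$[u,v]_w=\sum_jw(\alpha\bar Y_{j-1})\big\{D_j(u)D_j(v)+D_j(u)D_{j-1}(v)+D_{j-1}(u)D_j(v)\big\},$$

$$\mathcal B(\psi,u)=-2\sum_j\big(\psi(\bar Y_j)-\bar\psi\big)D_j(u),$$

where $\bar\psi$ is the average of the $\psi(\bar Y_j)$.

Let $K=\lceil\tau^{\epsilon/(16p)}\rceil$, and let $\mathcal T$ be the span of $e_1,\dots,e_{2K}$. Let $\hat g\in\mathrm{id}+\mathcal T$ solve the linear system

$$\mathcal B(\psi,\hat g)=0\quad\text{for all }\psi\in\mathcal T, \tag{9}$$

with $\hat g=\mathrm{id}$ if the system is singular. In the original units, our estimators are $\tilde V_w=\alpha^2[\hat g,\hat g]_w$ and $\tilde V=\tilde V_1$.

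**Theorem 3.** *Assume (X), (Q), (S), $\alpha\to0$ and $n\alpha^2\ge n^\epsilon$.*

*(a) We have*

$$\tilde V=V^*+O_P(\alpha^{1/2}n^{-1/4})+o_P(\alpha^2).$$

*Hence $\tilde V-V=O_P(\alpha^2+\alpha^{1/2}n^{-1/4})$. If (L) holds and $n\alpha^6\to\infty$, then $(V-\tilde V)/\alpha^2\to W$ in law.*

*(b) Suppose also that $\int_0^\alpha(f(x)-x)\,dx=0$, and that $w$ is a fixed bounded function with three bounded derivatives. Then*

$$\tilde V_w-\int_0^1w(X_t)\sigma_t^2\,dt=O_P(\alpha^2+\alpha^{1/2}n^{-1/4}).$$

In model (3), the centering condition in (b) is $E\eta_1=0$. If the price stays above a positive level and $w(x)=x^{-2}$ there, part (b) estimates the volatility of the log price.

### 4.2. What cannot be done

**Theorem 4.** *Let $\alpha\to0$.*

*(a) Let $\Gamma\ge0$ be bounded and uniformly continuous, and let $c_0>0$. There are families $\mathcal M_n$ of models of the form (3) such that, for all estimators $T_n$,*

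$$\liminf_n\ \sup_{\mathcal M_n}E\,\Gamma\Big(\frac{T_n-V}{\alpha^2}\Big)\ \ge\ \inf_{c\in\mathbb R}E\,\Gamma(c-W)-c_0 .$$

*These models satisfy (X), (Q) and (S) with constants independent of $n$. They are driven by the same $B$, with $\mu=0$ and $\sigma\to1$ uniformly. The bound holds even if $T_n$ may use the whole path of $f(X)$.*

*(b) Consider (3) with standard normal $\eta_i$ and $X=\sigma B$. There is $c>0$ such that, for all estimators $T_n$,*

$$\liminf_n\sup_{1\le\sigma^2\le2}P\big(|T_n-V|\ge c\,\alpha^{1/2}n^{-1/4}\big)>0 .$$

For $\Gamma(x)=1\wedge(|x|-1)^+$, the infimum in (a) is positive. Thus Theorems 3 and 4 show that (4) is the minimax rate in the setting of Theorem 3, once the constants defining the class are large enough.

When $n\alpha^6\to\infty$, the bound in (a) is sharp. Every sequence of models from the $\mathcal M_n$ satisfies (L), so the risk of $\tilde V+c\alpha^2$ tends to $E\Gamma(c-W)$ uniformly on $\mathcal M_n$. For $\Gamma(x)=x^2\wedge M$, the infimum in (a) tends to $\operatorname{Var}W=2/45$ as $M\to\infty$. This value is attained by

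$$\tilde V+\alpha^2/3 .$$

### 4.3. Proofs of Theorem 3 and Theorem 4

We use tick units and take $\mu=0$. After the change of measure, (S) gives $\sigma_t-\sigma_s=O_8(\sqrt{|t-s|/\tau})$.

Let $Z=f(X)$ and $s_j=t_{jk}$, so that $s_1\asymp\delta^2$ and $\bar n\asymp\tau\delta^{-2}$. Let $\mathcal H_t$ be generated by $\mathcal F_t$ and the observations made up to time $t$. Then $B$ is an $(\mathcal H_t)$-Brownian motion. For every $q$,

$$Z_t-\bar Y_j=O_q(\delta)\quad\text{when }|t-s_j|\le3s_1. \tag{10}$$

Write $\|u\|_*=\max_{1\le r\le p}\|u^{(r)}\|_\infty$. In the next two lemmas, all functions are deterministic with bounded $\|\cdot\|_*$. By linearity, the bounds scale with these norms.

**Lemma 3.** *Write $du(Z)=dM+b\,dt$, where $dM=(u\circ f)'(X)\,dX$ and $b=\frac12(u\circ f)''(X)\sigma^2$. There are $\mathcal H_{s_{j+1}}$-measurable variables $a_j,\xi_j=O_4(\delta)$, centered given $\mathcal H_{s_j}$, such that $a_j+\xi_j=M_{s_{j+1}}-M_{s_j}$ and*

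$$D_j(u)=a_j+\xi_{j+1}+s_1b_{s_{j-1}}+R_j,\qquad R_j=O_4(\delta^3).$$

*For $u=g$, we have $dM=dX$, $b=0$ and $R_j=O_4(\delta^4\tau^{-1/2})$.*

**Proof.** We first show that

$$E(\tilde Y_i\mid\mathcal H_{t_i})=u(Z_{t_i})+O_4(\delta^4\tau^{-1/2}). \tag{11}$$

By conditional independence, each $Y_{i+sq}$ in (8) may be replaced by $Z_{t_{i+sq}}$. Freezing $\sigma$ at time $t_i$ changes these values by $O_8(\delta^4\tau^{-1/2})$. After freezing, the conditional mean of the product is $H(\delta^2\sqrt s)$, where

$$H(y)=E\prod_{q=1}^r\big(f(x+\varsigma yB_q)-z\big),$$

evaluated at $(x,\varsigma,z)=(X_{t_i},\sigma_{t_i},\bar Y_j)$.

The function $H$ is even, and $|H^{(2p)}(y)|\le C'(1+|f(x)-z|)^r$ for $|y|\le\sqrt p$. Thus $H(\delta^2\sqrt s)$ is a polynomial in $s$ of degree less than $p$, up to $O_4(\delta^{4p})$. The sum over $s$ in (8) evaluates this polynomial at $s=0$, which gives $(Z_{t_i}-\bar Y_j)^r$. By Taylor's formula and (10), the sum over $r$ is then $u(Z_{t_i})+O_4(\delta^p)$. Since $\delta^{p-4}\le n^{-1/2}\le\tau^{-1/2}$, (11) follows.

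The variables $\tilde Y_i-E(\tilde Y_i\mid\mathcal H_{t_i})$ are $O_4(1)$. They form martingale differences along each residue class modulo $p^2$, so their block average is $O_4(k^{-1/2})=O_4(\delta)$. Let $\xi_j$ be this average plus the average of $M_{t_i}-M_{s_j}$, and define $a_j$ by the stated identity. Then

$$D_j(u)=a_j+\xi_{j+1}+\operatorname*{average}_i\int_{t_i}^{t_i+s_1}b_t\,dt+O_4(\delta^4\tau^{-1/2}).$$

Finally, $b_t-b_{s_{j-1}}=O_4(\delta)$ for the times involved. $\square$

Define

$$\mathcal E_w(u,v)=\int_0^\tau w(\alpha Z)\,d\langle u(Z),v(Z)\rangle,\qquad \mathcal E(u,v)=\mathcal E_1(u,v)=\int_0^1(u\circ f)'(v\circ f)'\Lambda .$$

**Lemma 4.** *Let $w$ be bounded and Lipschitz. Then*

$$[u,v]_w-\mathcal E_w(u,v)=O_1(\sqrt\tau\,\delta+\tau\delta^2),\qquad [g,g]_w-\mathcal E_w(g,g)=O_1(\sqrt\tau\,\delta). \tag{12}$$

*If $\psi$ and $u$ are periodic and $\lambda=\tau^{-1/4}+\delta$, then*

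$$\mathcal B(\psi,u)-\mathcal E(\psi,u)=O_1(\lambda\tau),\qquad \mathcal B(\psi,g)-\mathcal E(\psi,g)=O_1(\lambda\sqrt\tau). \tag{13}$$

**Proof.** The omitted end blocks last $O(\delta^2)$ and are negligible throughout. Insert Lemma 3 in $[u,v]_w$. There are three kinds of terms.

- Terms with a factor $R$, or with two drift factors, sum to $O_1(\bar n\delta^4)=O_1(\tau\delta^2)$. For $u=v=g$, they sum to $O_1(\sqrt\tau\delta^3)$.
- Products of a centered factor with a drift factor, or of centered factors from different blocks, are martingale differences. They sum to $O_2(\sqrt{\bar n}\,\delta^2)=O_2(\sqrt\tau\delta)$.
- The remaining terms combine, after a shift of index, to $\sum w(\alpha\bar Y_{j-1})(a_j+\xi_j)(u)\,(a_j+\xi_j)(v)$. By (10), the shift costs $O_1(\bar n\alpha\delta^3)=O_1(\sqrt\tau\delta)$.

In the last sum, replacing the products of martingale increments by brackets costs $O_2(\sqrt\tau\delta)$. Replacing the weights by $w(\alpha Z_t)$ costs $O_1(\tau\alpha\delta)=O_1(\sqrt\tau\delta)$. This proves (12).

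For (13), subtract a constant from $\psi$ so that $\psi\circ f$ has mean zero. Cut $[0,\tau]$ into $\lceil\sqrt\tau\rceil$ equal pieces. On a piece starting at $s$, (5) and (S) give

$$\int\psi(Z)\,dt=\sigma_s^{-2}\int\psi(Z)\,d\langle X,X\rangle+\int\psi(Z)\Big(1-\frac{\sigma_t^2}{\sigma_s^2}\Big)dt=O_2(\tau^{1/4}).$$

With (10), this shows that $\bar\psi=O_2(\lambda)$. The sum $\sum D_j$ telescopes to $O_2(\sqrt\tau)$. So the term with $\bar\psi$ is $O_1(\lambda\sqrt\tau)$ in both cases.

By Lemma 3,

$$-2\sum\psi(\bar Y_j)D_j(u)=-\int_0^1(\psi\circ f)(u\circ f)''\Lambda+O_1(\sqrt\tau+\tau\delta).$$

The first term on the right differs from $\mathcal E(\psi,u)$ by $\int_0^1\big((\psi\circ f)(u\circ f)'\big)'\Lambda$, which is $O_2(\sqrt\tau)$ by (5). This gives the first bound.

For $g$, summation by parts yields

$$\sum\psi(\bar Y_j)D_j(g)=\sum\psi(\bar Y_j)(X_{s_{j+1}}-X_{s_j})+\sum\big(\psi(\bar Y_{j-1})-\psi(\bar Y_j)\big)\xi_j+O_1(\sqrt\tau\delta).$$

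The second sum is a martingale of size $O_2(\sqrt\tau\delta)$. The first is $\int\psi(Z)\,dX+O_2(\sqrt\tau\delta)$. Itô's formula for a periodic primitive of $\psi\circ f$ gives $-2\int\psi(Z)\,dX=\mathcal E(\psi,g)+O(1)$. $\square$

**Proof of Theorem 3.** For periodic $u$, put $|u|^2=\int_0^1u'^2$. By Lemma 1 and (S), with probability tending to one and uniformly in $u$,

$$\mathcal E(u,u)\asymp\tau|u|^2,\qquad \mathcal E(g,u)=\sqrt V\int_0^1(u\circ f)'\zeta=O_P(\sqrt\tau)\,|u|. \tag{14}$$

The basis $e_l/\nu_l$ of $\mathcal T$ is orthonormal for $|\cdot|$, and its elements have $\|\cdot\|_*\le C'K^{p-1}$. Summing over this basis, we see that the bounds of Lemma 4 hold uniformly on the unit ball of $\mathcal T$, at the cost of a factor $K^{2p}$. Since $\lambda\le2\tau^{-\epsilon/4}$, we have $K^{2p}\lambda\to0$.

All derivatives of $g$ are bounded, and $K$ is a power of $\tau$. Truncating the Fourier series of $g-\mathrm{id}$ therefore gives, up to a constant, $\hat g=g+r+\hat u$. Here $\hat u\in\mathcal T$, and $r$ is deterministic and periodic with $\|r\|_*=O(\tau^{-2})$. By Lemma 4, all terms below that involve $r$ are $O_P(K^{2p}/\tau)$ on unit vectors, and we omit them.

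By (13) and (14), the system (9) is nonsingular with probability tending to one, and

$$\mathcal E(\psi,g+\hat u)=o_P\big(\sqrt\tau+\tau|\hat u|\big)\,|\psi|\quad\text{uniformly in }\psi\in\mathcal T. \tag{15}$$

Taking $\psi=\hat u$ shows that $|\hat u|=O_P(\tau^{-1/2})$. Then (12) gives

$$[\hat g,\hat g]_w=\mathcal E_w(g+\hat u,g+\hat u)+O_P(\sqrt\tau\delta)+o_P(1), \tag{16}$$

because the errors involving $\hat u$ are $O_P(K^{2p}\delta(1+\sqrt\tau\delta))$. Note that $\alpha^2\sqrt\tau\delta=\alpha^{1/2}n^{-1/4}$.

*(a)* Define a periodic $u^\circ$ by $(u^\circ\circ f)'=V^*/\Lambda-1$. Then $\mathcal E(\psi,g+u^\circ)=0$ for all periodic $\psi$, so

$$\mathcal E(g+\hat u,g+\hat u)=V^*+\mathcal E(\hat u-u^\circ,\hat u-u^\circ).$$

We have $\sqrt V(u^\circ)'=-g'\cdot(\zeta\circ g)+o_P(1)$ uniformly, and $g'\cdot(\zeta\circ g)$ is tight in $C[0,1]$. Since $K\to\infty$, the projection $\Pi$ onto $\mathcal T$ satisfies $|u^\circ-\Pi u^\circ|=o_P(\tau^{-1/2})$. For $\psi=\hat u-\Pi u^\circ$, (14) and (15) give

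$$\mathcal E(\psi,\psi)=\mathcal E(\psi,g+\hat u)+\mathcal E(\psi,u^\circ-\Pi u^\circ)=o_P(\sqrt\tau)\,|\psi| .$$

Hence $|\hat u-u^\circ|=o_P(\tau^{-1/2})$ and $\mathcal E(g+\hat u,g+\hat u)=V^*+o_P(1)$. Together with (16) and Theorem 1, this proves (a).

*(b)* Itô's formula for $w(\alpha x)e_l(x)/\nu_l^2$ gives $\int w(\alpha X)e_l(X)\,d\langle X,X\rangle=O_2(\sqrt\tau/l)$. The squares of these integrals therefore sum to $O_P(\tau)$. So, uniformly over periodic $\phi$ with mean zero,

$$\int w(\alpha X)\phi(X)\,d\langle X,X\rangle=O_P(\sqrt\tau)\,\|\phi\|_{L^2[0,1]}, \tag{17}$$

and the same holds with $w'$ in place of $w$. Now expand

$$w(\alpha Z)=w(\alpha X)+\alpha w'(\alpha X)(f(X)-X)+O(\alpha^2).$$

By (17) with $\phi=f-\mathrm{id}$, we get $\mathcal E_w(g,g)=\int w(\alpha X)\,d\langle X,X\rangle+O_P(1)$. By (17) with $\phi=(\hat u\circ f)'$, we get $\mathcal E_w(g,\hat u)=O_P((\sqrt\tau+\alpha\tau)|\hat u|)=O_P(1)$. By (14), $\mathcal E_w(\hat u,\hat u)=O_P(1)$. Inserting these in (16) proves (b). $\square$

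**Proof of Theorem 4.** *(a)* Fix $d\ge1$ and $R>1$, and let $\Theta$ be the open ball of radius $R$ about the origin in $\mathbb R^d$. In this proof, $|\cdot|$ is the Euclidean norm. For $\theta\in\Theta$ and large $\tau$, define

$$h_\theta(0)=0,\qquad h_\theta'=1+\tau^{-1/2}\sum_{l\le d}\theta_le_l .$$

Let $X$ solve $dX=h_\theta'(h_\theta^{-1}(X))\,dB$ with $X_0=0$, and put $S=h_\theta^{-1}(X)$. Let $Y_i$ be the integer nearest to $S_{t_i}$ plus an independent standard normal variable.

With $\Phi$ the standard normal distribution function,

$$P(Y_i\le j\mid X_{t_i}=x)=F_\theta(j+\tfrac12-x),\qquad F_\theta(v)=\Phi\big(\tfrac12-h_\theta^{-1}(\tfrac12-v)\big).$$

So this is model (3) with $\eta_i\sim F_\theta$. The volatility is $1+O(\tau^{-1/2})$, and it is a function of $X$ with Lipschitz constant $O(\tau^{-1/2})$. Hence (X), (Q) and (S) hold with constants depending only on $d$ and $R$. These models form $\mathcal M_n$.

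Given $S$, neither the path of $f(X)$ nor the law of the observations depends on $\theta$. It therefore suffices to consider randomized estimators based on $S$. By Itô's formula,

$$dS=dB-\tfrac12(h_\theta''/h_\theta')(S)\,dt .$$

Let $P_\theta$ be the law of $S$, and put $y_l=\tau^{-1/2}\int_0^\tau e_l(S)\,dt$ for $l\le d$. By the proof of Theorem 1, under $P_0$ the vector $y$ converges to the centered normal law with independent coordinates of variances $4/\nu_l^2$. Call its density $\varphi$.

By Itô's formula, $\tau^{-1/2}\int e_l'(S)\,dS=\nu_l^2y_l/2+o(1)$. Girsanov's formula and (5) then give, under $P_0$,

$$\log\frac{dP_\theta}{dP_0}=-\sum_l\frac{\nu_l^2}8(2\theta_ly_l+\theta_l^2)+o_P(1)=\log\frac{\varphi(y+\theta)}{\varphi(y)}+o_P(1),$$

$$V=\int_0^\tau h_\theta'(S)^2dt=\tau-|y|^2+|y+\theta|^2+o_P(1).$$

The error in tick units is thus $A-|y+\theta|^2+o_P(1)$, where $A=T_n-\tau+|y|^2$ does not involve $\theta$.

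To bound the risk at $\theta$ from below, restrict to the event $\{y\in\Theta\}$. There, replace $dP_\theta/dP_0$ by its minimum with $\varphi(y+\theta)/\varphi(y)$, which is bounded. Averaging over $\theta\in\Theta$ and using bounded convergence, we find that the maximal risk is at least

$$E_0\Big(1_\Theta(y)\frac{\Psi(y)}{\varphi(y)}\Big)+o(1),\qquad \Psi(y)=\inf_c\frac1{\operatorname{vol}\Theta}\int_\Theta\varphi(y+\theta)\,\Gamma(c-|y+\theta|^2)\,d\theta .$$

The function $\Psi$ is continuous, being the infimum of an equicontinuous family. The expectation therefore tends to $\int_\Theta\Psi$.

Let $W_d$ be the sum of the first $d$ terms of $W$. If $|y|\le R-\sqrt R$, then $y+\Theta$ contains the open ball of radius $\sqrt R$ about the origin. Consequently,

$$\int_\Theta\Psi\ \ge\ (1-R^{-1/2})^d\Big(\inf_cE\,\Gamma(c-W_d)-\|\Gamma\|_\infty P(W_d\ge R)\Big).$$

By uniform continuity of $\Gamma$, the infimum tends to $\inf_cE\Gamma(c-W)$ as $d\to\infty$. Choosing first $d$ and then $R$ large proves (a).

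*(b)* This is the standard Gaussian calculation behind the bound of Gloter and Jacod [4]. We use the original units and reveal the unrounded values $\sigma B_{i/n}+\alpha\eta_i$. Their successive differences, starting from zero, have a covariance matrix whose eigenvectors do not depend on $\sigma$. Its eigenvalues are

$$\frac{\sigma^2}n+4\alpha^2\sin^2\frac{(2j-1)\pi}{4n+2},\qquad j=1,\dots,n.$$

The Kullback–Leibler divergence between $\sigma^2=1$ and $\sigma^2=1+\Delta$ is therefore at most

$$C'\Delta^2\sum_{j\ge1}(1+c'\alpha^2j^2/n)^{-2}\le C''\Delta^2\sqrt n/\alpha .$$

This is bounded for $\Delta=\alpha^{1/2}n^{-1/4}$, and Le Cam's two-point argument gives (b). $\square$

## 5. Conclusion

The ambiguity found by Li and Mykland [7] is real, but under tick-invariant contamination it is small. The least volatile candidate falls short of the latent volatility by about a third of a squared tick. Under (S) and with $n\alpha^6\to\infty$, correcting for this leaves an error whose limiting standard deviation is $\sqrt{2/45}\approx0.21$ squared ticks. No estimator improves on this in the local minimax sense of Theorem 4.

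The results rely on the invariance (2). The multiplicative error in Section 3 of [7] satisfies it only approximately, and we have not treated kernels whose shape changes with the price level or with time. The sharp dependence on $n$ for nonsmooth $f$ also remains open.
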